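\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ALG}{\mathrm{ALG}}

\title{\Large A Short Proof of the Oracle Rate for Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive experiments must often estimate every treatment mean while limiting assignments to inferior treatments. Lin, Ham and Bojinov proposed three policies for this task, PORP, SARP and NARP, and proved that each attains the oracle rate $N^{-1/3}$ for a joint inference--regret objective. We give one short proof of all three guarantees, for the same policies and under the same assumptions. A single exponential supermartingale bounds the mean squared error of a sample mean directly in terms of the sum of its assignment probabilities, so no lower bound on the final pull counts is needed. This removes the block induction, the checkpoint, Freedman's inequality, dyadic peeling, Doob's inequality and the fourth-moment estimate from the original argument. The only concentration result we quote is Chernoff's bound for i.i.d.\ averages.
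\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that experiments on its customers or patients has two concerns. It wants accurate estimates for all treatments, and it wants few people to receive the inferior ones. \citet{LHB} combine the two in a loss $\mathcal J_N$, a weighted sum of the root mean squared errors of the sample means and the average regret after $N$ rounds. The best fixed allocation, chosen with full knowledge of the arms, has loss of order $N^{-1/3}$. Their main guarantee is that three adaptive policies attain this order without such knowledge.

The estimation term is the difficult one, because each sample mean has a random denominator that depends on the rewards. For the two plug-in policies, the original proof takes five steps. An induction over blocks of rounds shows that forced exploration keeps pace with its quota. A checkpoint at time $\sqrt N$ is then used to build an event on which all later estimates are accurate. On that event, Freedman's inequality turns assignment probabilities into pull counts. Dyadic peeling and Doob's inequality turn pull counts into a bound on the mean squared error (MSE). Finally, a fourth-moment estimate handles the complementary event. The policies, however, are specified through assignment probabilities, and the estimation term concerns only errors. This suggests a question: does the proof need to pass through the pull counts?

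We show that it does not. A sample mean exceeds $\mu+x$ exactly when the sum of the observed values of $X_t-\mu-x$ is positive, and this sum has no denominator. We apply the exponential Markov inequality to it, averaging over the choice of arm and the reward together. The resulting tail bound integrates in closed form and replaces the last three steps above. The first two reduce to a union bound, because the policies consult their estimates only in rounds where the quota is already met.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:inf} records, for completeness, the inference-only identity of \citet{LHB}, which is not used afterwards. Section~\ref{sec:infreg} states the main theorem, and Section~\ref{sec:discussion} concludes. The entire proof of the main theorem consists of the two lemmas in Appendix~\ref{app:lemmas} and their combination in Appendix~\ref{app:main}.

\subsection*{Related Literature}

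\paragraph{Balancing Inference and Regret}
The policies and the theorems are due to \citet{LHB}, and we know of no earlier proof of them other than theirs. We keep three of their ideas: accurate estimates give exploration probabilities of order $t^{-1/3}$, there are $O(\sqrt N)$ forced rounds, and regret can be split by type of round. Their closest predecessor is \citet{Erraqabi}, who track a plug-in allocation for a differently scaled objective and measure estimation error through a proxy based on pull counts.

\paragraph{Sample Means under Adaptive Sampling}
The usual analysis of randomized exploration bounds the number of pulls and the error at that sample size separately, as in the treatment of $\varepsilon$-greedy by \citet{Auer}. \citet{Shin} give general risk bounds for bandit sample means in terms of the realized counts. Our Lemma~\ref{lem:risk} uses the assignment probabilities instead. Its ingredients are classical: the supermartingale form of the method of \citet{Chernoff}, surveyed by \citet{Howard}, and the Poisson-type bound for conditionally Bernoulli variables used by \citet{Freedman}. Our contribution is to apply them in one step, which yields the MSE directly.

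\paragraph{Forced Exploration}
Sampling quotas appear in \citet{Antos}, \citet{Cowan} and \citet{Erraqabi}. Checking accuracy only in rounds where a quota is met is a familiar device, used for example by \citet{Vakili}. So is showing that the expected number of rounds with inaccurate estimates is bounded, as in \citet{Combes}. Lemma~\ref{lem:regular} uses both.

\section{Problem Formulation and Notation}\label{sec:setup}

There are $K\ge2$ arms. The $n$th pull of arm $i\in[K]$ reveals $Y_{i,n}$, where $Y_{i,1},Y_{i,2},\dots$ are i.i.d.\ with mean $\mu_i$ and finite variance $\sigma_i^2$. These sequences are independent of each other and of the policy's randomization. As in \citet[Section~2]{LHB}, every $\sigma_i$ is positive.

In round $t$ the policy pulls arm $I_t$ and receives $X_t$. Let $\FF_t$ be generated by the first $t$ rounds, including any randomization used in them, and set
\[
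p_{t,i}:=\PP(I_t=i\mid\FF_{t-1}),\qquad
T_{i,t}:=\sum_{s\le t}\ind\{I_s=i\},\qquad
\hat\mu_{i,t}:=\frac1{T_{i,t}}\sum_{s\le t}\ind\{I_s=i\}X_s .
\]
Given $\FF_{t-1}$ and $I_t=i$, the reward $X_t$ has the law of $Y_{i,1}$.

\section{The Inference-Only Identity}\label{sec:inf}

Suppose that a pilot of $N_1$ rounds pulls each arm $N_1/K\ge1$ times and produces sample means $m_i$. The remaining $N_2:=N-N_1>0$ rounds use any predictable probabilities $p_{t,i}>0$. The pilot-centered estimator of \citet{LHB} is
\[
\tilde\mu_i:=m_i+\frac1N\sum_{t=N_1+1}^N W_{t,i},\qquad
W_{t,i}:=\frac{\ind\{I_t=i\}(X_t-m_i)}{p_{t,i}}.
\]
(Their sum also includes the pilot residuals, which add to zero.) Put $S:=\sum_i\sigma_i$ and $V:=\sum_i\sigma_i^2$, so that the balanced uniform design has total MSE $KV/N$.

\begin{theorem}[Comparison with uniform sampling; \citealp{LHB}]\label{thm:inf}
Let $\mathcal D_t:=\sum_i(\sigma_i-Sp_{t,i})^2/p_{t,i}$ and $\mathcal B_t:=\sum_i(\mu_i-m_i)^2(1/p_{t,i}-1)$. Then
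\[
\sum_{i=1}^K\EE[(\tilde\mu_i-\mu_i)^2]-\frac{KV}N
=-\frac{N_2}{N^2}(KV-S^2)+\frac1{N^2}\sum_{t=N_1+1}^N\EE[\mathcal D_t+\mathcal B_t].
\]
In particular, the adaptive design is at least as precise as the uniform one exactly when $\sum_{t=N_1+1}^N\EE[\mathcal D_t+\mathcal B_t]\le N_2(KV-S^2)$.
\end{theorem}

This identity is a direct variance computation. Appendix~\ref{app:inf} gives the original computation in condensed form, and we claim no new idea for it.

\section{The Oracle Rate for Inference and Regret}\label{sec:infreg}

From now on there is a unique best arm $i^\star$. Write $\Delta_i:=\mu_{i^\star}-\mu_i$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest gaps over $i\ne i^\star$. For a weight $\lambda\in(0,1)$, the loss of a policy $\pi$ is
\[
\mathcal J_N(\pi):=\lambda\sum_{i=1}^K\sqrt{\EE[(\hat\mu_{i,N}-\mu_i)^2]}+(1-\lambda)\frac{\EE[R_N]}N,
\qquad R_N:=\sum_{t=1}^N\Delta_{I_t}.
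\]

\subsection{Oracle Benchmark}

A fixed allocation with proportions $p$ has loss $\sum_i\{\lambda\sigma_i/\sqrt{Np_i}+(1-\lambda)\Delta_ip_i\}$. By the AM--GM inequality, the term of any arm $i\ne i^\star$ is at least $3\{\lambda^2(1-\lambda)\sigma_i^2\Delta_i/(4N)\}^{1/3}$. Taking $p_i=N^{-1/3}/K$ for all $i\ne i^\star$ gives loss $O(N^{-1/3})$. The best fixed allocation therefore has loss $\Theta(N^{-1/3})$.

\subsection{The Policies: SARP, PORP and NARP}

Each policy starts by pulling every arm $m_0$ times in a fixed order. A later round $t$ is \emph{forced} if $\min_iT_{i,t-1}<g(t)$, in which case a least-sampled arm is pulled. Otherwise the round is \emph{free}. SARP has $m_0=1$ and $g\equiv1$, so it never forces. PORP and NARP have $m_0\ge2$ and
\[
g(t):=m_0+\lceil\alpha\sqrt t\,\rceil,\qquad \alpha>0 .
\]
In a free round, let $\hat\mu_i$ and $\hat\sigma_i^2$ be the sample mean and variance of the $n=T_{i,t-1}$ rewards seen from arm $i$. The variance may use either divisor, $n$ or $n-1$. Let $\hat\imath$ maximize $\hat\mu_i$, and put $\hat\Delta_i:=\hat\mu_{\hat\imath}-\hat\mu_i$. Two of the policies also call a regret-minimizing algorithm $\ALG$. The rules in a free round $t$ are as follows.

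\paragraph{SARP: Static-Allocation Rate Policy}
Fix $c_x>0$ and a distribution $p^0$ on $[K]$ with full support. With probability $\min\{1,c_xt^{-1/3}\}$, draw the arm from $p^0$. Otherwise follow $\ALG$.

\paragraph{PORP: Plug-in Oracle Rate Policy}
Draw arm $i$ with probability
\begin{equation}\label{eq:porp}
t^{-1/3}\left(\frac{\lambda\hat\sigma_i}{2\{(1-\lambda)\hat\Delta_i+a_t\}}\right)^{2/3},
\end{equation}
where $a_t>0$ is the unique number for which these probabilities sum to one.

\paragraph{NARP: Neyman-Adaptive Rate Policy}
Apply the SARP rule with $p^0$ and $c_x$ replaced by
\begin{equation}\label{eq:narp}
\hat p_i:=\frac{\hat\sigma_i^{2/3}}{\sum_j\hat\sigma_j^{2/3}},\qquad
\hat c:=\left(\frac{\lambda\sum_{i\ne\hat\imath}\hat\sigma_i\hat p_i^{-1/2}}{2(1-\lambda)\sum_{i\ne\hat\imath}\hat\Delta_i\hat p_i}\right)^{2/3}.
\end{equation}

If some $\hat\sigma_i$ vanishes or the empirical best arm is tied, PORP and NARP may act arbitrarily. This covers the conventions adopted in \citet{LHB}.

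\subsection{The Rate Guarantee}

Let $R_N^{\ALG}$ be the part of $R_N$ incurred in rounds that follow $\ALG$. It is zero for PORP. For SARP and NARP, \citet{LHB} assume that $\EE[R_N^{\ALG}]=O(\sqrt{KN\log N})$, which implies the condition below. The next statement therefore contains the three theorems of their Sections~4.2--4.4.

\begin{theorem}[Oracle rate for PORP, SARP and NARP]\label{thm:main}
Suppose that the rewards are $\bar\nu$-sub-Gaussian, that is,
\begin{equation}\label{eq:subg}
\EE\bigl[e^{\theta(Y_{i,1}-\mu_i)}\bigr]\le e^{\theta^2\bar\nu^2/2}\qquad\text{for all }\theta\in\mathbb R,\ i\in[K].
\end{equation}
Let $\pi$ be any of the three policies, and suppose that $\EE[R_N^{\ALG}]=O(N^{2/3})$. Then
\[
\mathcal J_N(\pi)\le CN^{-1/3}\qquad\text{for all }N\ge N_0,
\]
where the finite constants $C$ and $N_0$ depend only on the bandit instance, $\bar\nu$, $\lambda$, the parameters of the policy and the regret bound of $\ALG$.
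\end{theorem}

The proof, in Appendix~\ref{app:main}, rests on one definition. Let $q_{t,i}\le p_{t,i}$ be the probability, given $\FF_{t-1}$, that round $t$ pulls arm $i$ without following $\ALG$. Given constants $c_1,c_2>0$, call a free round $t$ \emph{regular} if
\begin{equation}\label{eq:regular}
q_{t,i}\ge c_1t^{-1/3}\ \text{ for all }i,\qquad q_{t,i}\le c_2t^{-1/3}\ \text{ for all }i\ne i^\star .
\end{equation}
Lemma~\ref{lem:regular} shows that the expected number of irregular free rounds is bounded. The upper bound in \eqref{eq:regular} then controls the regret, and the lower bound controls the MSE through Lemma~\ref{lem:risk}.

\section{Discussion}\label{sec:discussion}

The three policies share a rate because they share property~\eqref{eq:regular}. The proof also shows that the square-root quota is inessential. It applies unchanged to PORP and NARP with any nondecreasing integer quota $g\ge m_0$ such that $g(t)/\log t\to\infty$ and $g(t)=O(t^{2/3})$. For SARP, Lemma~\ref{lem:risk} gives an explicit bound for every $N>K$ and every $\ALG$:
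\[
\EE[(\hat\mu_{i,N}-\mu_i)^2]\le\frac{4\bar\nu^2}{p_i^0\sum_{t=K+1}^N\min\{1,c_xt^{-1/3}\}} .
\]
Like the original theorems, Theorem~\ref{thm:main} matches the order of the oracle loss on a fixed instance. It makes no claim about the leading constant.

\begin{thebibliography}{99}

\bibitem[Antos et~al.(2010)]{Antos}
Antos, A., Grover, V. and Szepesv\'ari, C. (2010). Active learning in heteroscedastic noise. \emph{Theoretical Computer Science} \textbf{411} 2712--2728.

\bibitem[Auer et~al.(2002)]{Auer}
Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} \textbf{47} 235--256.

\bibitem[Chernoff(1952)]{Chernoff}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics} \textbf{23} 493--507.

\bibitem[Combes and Proutiere(2014)]{Combes}
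Combes, R. and Proutiere, A. (2014). Unimodal bandits: Regret lower bounds and optimal algorithms. In \emph{International Conference on Machine Learning}.

\bibitem[Cowan and Katehakis(2015)]{Cowan}
Cowan, W. and Katehakis, M.~N. (2015). Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

\bibitem[Erraqabi et~al.(2017)]{Erraqabi}
Erraqabi, A., Lazaric, A., Valko, M., Brunskill, E. and Liu, Y.-E. (2017). Trading off rewards and errors in multi-armed bandits. In \emph{Artificial Intelligence and Statistics}. arXiv:2605.00488.

\bibitem[Freedman(1973)]{Freedman}
Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability} \textbf{1} 910--925.

\bibitem[Howard et~al.(2020)]{Howard}
Howard, S.~R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys} \textbf{17} 257--317.

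\bibitem[Lin et~al.(2026)]{LHB}
Lin, Y.-S.~W., Ham, D.~W. and Bojinov, I. (2026). Benefits and costs of adaptive sampling. arXiv:2604.24652.

\bibitem[Shin et~al.(2019)]{Shin}
Shin, J., Ramdas, A. and Rinaldo, A. (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

\bibitem[Vakili et~al.(2013)]{Vakili}
Vakili, S., Liu, K. and Zhao, Q. (2013). Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. \emph{IEEE Journal of Selected Topics in Signal Processing} \textbf{7} 759--767.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[MSE bound from assignment probabilities]\label{lem:risk}
Assume \eqref{eq:subg}. Consider any policy whose first $t_0\le N$ pulls follow a fixed schedule that includes arm $i$, and let $\Lambda_i:=\sum_{t=t_0+1}^Np_{t,i}$. Then for every real $n>0$,
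\[
\EE[(\hat\mu_{i,N}-\mu_i)^2]\le\frac{4\bar\nu^2}{n}+8\bar\nu^2\,\PP(\Lambda_i<n)^{2/3}.
\]
\end{lemma}

\begin{proof}
Fix $x>0$ and put
\[
\rho:=e^{-x^2/(2\bar\nu^2)},\qquad
Z_t:=\exp\Bigl(\frac{x}{\bar\nu^2}\sum_{s\le t}\ind\{I_s=i\}(X_s-\mu_i-x)\Bigr).
\]
By \eqref{eq:subg}, a pull of arm $i$ multiplies $Z$ by a factor whose conditional mean is at most $\rho$. Other pulls leave $Z$ unchanged. Hence $\EE[Z_{t_0}]\le\rho$ and
\[
\EE[Z_t\mid\FF_{t-1}]\le\bigl(1-(1-\rho)p_{t,i}\bigr)Z_{t-1}\le e^{-(1-\rho)p_{t,i}}Z_{t-1}.
\]
Thus $Z_t\exp\{(1-\rho)\sum_{s=t_0+1}^tp_{s,i}\}$, for $t\ge t_0$, is a supermartingale, and $\EE[Z_Ne^{(1-\rho)\Lambda_i}]\le\rho$. If $\hat\mu_{i,N}-\mu_i\ge x$, then $Z_N\ge1$. Markov's inequality, together with the same argument for the negated rewards, gives
\[
\PP\bigl(|\hat\mu_{i,N}-\mu_i|\ge x,\ \Lambda_i\ge n\bigr)\le2\rho\,e^{-(1-\rho)n}.
\]
This also holds for $n=0$, where it says that $\PP(|\hat\mu_{i,N}-\mu_i|\ge x)\le2\rho$. So, with $\delta:=\PP(\Lambda_i<n)$,
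\[
\PP\bigl(|\hat\mu_{i,N}-\mu_i|\ge x,\ \Lambda_i<n\bigr)\le\min\{2\rho,\delta\}\le(2\rho)^{1/3}\delta^{2/3}.
\]
Add the last two displays and integrate over $x>0$ against $2x\,dx=-2\bar\nu^2\,d\rho/\rho$:
\[
\EE[(\hat\mu_{i,N}-\mu_i)^2]
\le2\bar\nu^2\int_0^1\Bigl(2e^{-(1-\rho)n}+2^{1/3}\rho^{-2/3}\delta^{2/3}\Bigr)d\rho
\le\frac{4\bar\nu^2}n+8\bar\nu^2\delta^{2/3}.\qedhere
\]
\end{proof}

The next lemma uses the bound of \citet{Chernoff} in the following form. Suppose that $\xi$ has a finite moment generating function near zero, and let $\varepsilon>0$. Then there is $\kappa>0$ such that, for every $n$, the average of $n$ independent copies of $\xi$ differs from $\EE[\xi]$ by more than $\varepsilon$ with probability at most $2e^{-\kappa n}$. A sub-Gaussian variable and its square both satisfy the hypothesis.

\begin{lemma}[Few irregular rounds]\label{lem:regular}
Assume \eqref{eq:subg}. For each of the three policies there are finite constants $c_1,c_2>0$ and $b\ge0$ such that, for every $N$, the number $U_N$ of free rounds $t\le N$ violating \eqref{eq:regular} satisfies $\EE[U_N]\le b$.
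\end{lemma}

\begin{proof}
Under SARP, every free round satisfies
\begin{equation}\label{eq:mix}
\min\{1,c_x\}\,p_i^0\,t^{-1/3}\le q_{t,i}\le c_xt^{-1/3},
\end{equation}
so we may take $b=0$. For PORP and NARP, call the first $n\ge2$ rewards of arm $i$ \emph{accurate} if
\[
\Bigl|\frac1n\sum_{s\le n}(Y_{i,s}-\mu_i)\Bigr|\le\min\Bigl\{\frac{\Delta_{\min}}4,\frac{\sigma_i}2\Bigr\},
\qquad
\Bigl|\frac1n\sum_{s\le n}(Y_{i,s}-\mu_i)^2-\sigma_i^2\Bigr|\le\frac{\sigma_i^2}2 .
\]
By Chernoff's bound, this fails with probability at most $4e^{-\kappa n}$, for some $\kappa>0$ common to all arms. In a free round $t$, every arm has at least $g(t)\ge\alpha\sqrt t$ rewards by definition. A union bound over arms and sample sizes therefore bounds the expected number of free rounds that use an inaccurate sample by
\[
b:=\sum_{t\ge1}\sum_{n\ge g(t)}4Ke^{-\kappa n}=\frac{4K}{1-e^{-\kappa}}\sum_{t\ge1}e^{-\kappa g(t)}<\infty .
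\]

It remains to verify \eqref{eq:regular} when all samples are accurate. The sample variance with divisor $n$ then lies in $[\sigma_i^2/4,3\sigma_i^2/2]$, and the divisor $n-1$ at most doubles it. So the estimates lie in the compact box
\[
|\hat\mu_i-\mu_i|\le\Delta_{\min}/4,\qquad \sigma_i/2\le\hat\sigma_i\le2\sigma_i\qquad(i\in[K]).
\]
On this box, $\hat\imath=i^\star$ and $\Delta_{\min}/2\le\hat\Delta_i\le2\Delta_{\max}$ for $i\ne i^\star$.

For NARP, the quantities $\hat p_i$ and $\hat c$ in \eqref{eq:narp} are positive and continuous on the box, hence bounded above and away from zero. Now \eqref{eq:mix}, with $\hat p$ and $\hat c$ in place of $p^0$ and $c_x$, gives \eqref{eq:regular}.

For PORP, some arm $j$ has probability at least $1/K$ in \eqref{eq:porp}, which forces $a_t\le K^{3/2}\hat\sigma_j/2\le K^{3/2}\max_i\sigma_i$. The denominator in \eqref{eq:porp} is thus bounded above by a constant for every $i$, and it is at least $(1-\lambda)\Delta_{\min}$ for $i\ne i^\star$. This gives \eqref{eq:regular}.
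\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

\begin{proof}
In vector notation, $N(\tilde\mu-\mu)=N_1(m-\mu)+\sum_{t=N_1+1}^N\{W_t-(\mu-m)\}$. Given $\FF_{t-1}$, the vector $W_t$ has mean $\mu-m$ and total variance
\[
\sum_i\frac{\sigma_i^2+(\mu_i-m_i)^2}{p_{t,i}}-\|\mu-m\|^2=S^2+\mathcal D_t+\mathcal B_t,
\]
since expanding the square gives $\mathcal D_t=\sum_i\sigma_i^2/p_{t,i}-S^2$. Each conditionally centered increment adds its expected total variance to the mean squared norm, and the pilot term contributes $N_1KV$. Hence, as an identity in $[0,\infty]$,
\[
N^2\,\EE\|\tilde\mu-\mu\|^2=N_1KV+N_2S^2+\sum_{t=N_1+1}^N\EE[\mathcal D_t+\mathcal B_t].
\]
Subtract $NKV$ and divide by $N^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $c_1,c_2,b$ from Lemma~\ref{lem:regular}. Up to time $N$, a warm-start or forced round always pulls an arm whose count is below $g(N)$. So at most $Kg(N)=O(\sqrt N)$ of the first $N$ rounds are not free. Choose $N_0$ such that $Kg(N)\le N/4$ for all $N\ge N_0$, and fix such an $N$.

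\paragraph{Inference bound.}
Apply Lemma~\ref{lem:risk} with $t_0=m_0K$ and $n=c_1N^{2/3}/2$. If $U_N\le N/4$, then at least $N/2$ rounds are regular. Each adds at least $c_1N^{-1/3}$ to $\Lambda_i$, so $\Lambda_i\ge n$. By Markov's inequality, $\PP(\Lambda_i<n)\le\PP(U_N>N/4)\le4b/N$. Hence, for every arm $i$,
\[
\EE[(\hat\mu_{i,N}-\mu_i)^2]\le8\bar\nu^2\bigl(c_1^{-1}+(4b)^{2/3}\bigr)N^{-2/3}.
\]

\paragraph{Regret bound.}
The conditional expected regret incurred outside $\ALG$ in round $t$ is $\sum_i\Delta_iq_{t,i}$. It is at most $\Delta_{\max}Kc_2t^{-1/3}$ in a regular round and at most $\Delta_{\max}$ in any round. Therefore
\[
\EE[R_N]\le\EE[R_N^{\ALG}]+\Delta_{\max}\Bigl(Kg(N)+b+Kc_2\sum_{t=1}^Nt^{-1/3}\Bigr)=O(N^{2/3}).
\]
Substituting the two bounds into the definition of $\mathcal J_N(\pi)$ gives $\mathcal J_N(\pi)\le CN^{-1/3}$.
\end{proof}

\end{document}
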